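# Invariant Identifiability Assumptions for Directed Graphical Models: Feedback Forces Edge Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When faithfulness fails, a causal graph can still be chosen by minimizing a score over the graphs that satisfy the Markov condition. Park and Raskutti studied two scores for graphs with feedback, one counting real and virtual edges and one counting d-separations, in search of the weakest identifiability assumption. We treat all scores at once. A score is *invariant* if its choice is unchanged by measuring additional effects or by conditioning on a common cause of all variables. For Gaussian distributions we prove three results. (1) For acyclic graphs, every nontrivial invariant score minimizes a member of a one-parameter family that contains the Gaussian and multinomial parameter counts. (2) With feedback, the number of real and virtual edges is the only nontrivial invariant score that does not favor marginal over conditional independence. (3) With feedback, no invariant score yields an assumption weaker than faithfulness. In fact, on one fixed sequence of distributions, every score that is correct under faithfulness reverses the causal order of four variables infinitely often as more of their effects are measured.

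## 1 Introduction

Conditional independence is a main source of causal information in observational data. It determines the Markov equivalence class (MEC) of a directed graph only under an identifiability assumption. The usual one is the causal faithfulness condition (CFC), which rules out all accidental independences.

Several weaker assumptions are known for directed acyclic graphs (DAGs). Each says that the true graph is the simplest one satisfying the Markov condition, where simplest means fewest edges [3, 13], fewest parameters [8], or most d-separations [12, 20]. Raskutti and Uhler suggested that the first of these, the sparsest Markov representation (SMR) assumption, might be the weakest possible (see [11, 13]). However, the three notions can disagree, and Kugler, Henckel and Weichwald [7] have recently stressed that the field has no principled way to choose between identifiability assumptions.

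Feedback makes the choice harder. Park and Raskutti [12] extended SMR to directed cyclic graphs (DCGs) by counting both real and virtual edges, and found that it can fail even under the CFC. They proposed instead to maximize the number of d-separation rules (MDR), which is correct under the CFC. Their stated aim was the weakest possible identifiability assumption. It remained open whether the defect of SMR can be repaired without losing something else, and whether either principle is distinguished among the many that could be written down.

In this paper we answer both questions for arbitrary scores. We do not assume that a score is additive, real valued or computable. We ask only that its conclusion about a set of variables should not depend on two kinds of irrelevant variable: downstream effects, and a common cause that is held fixed.

Firstly, we show that with feedback every score that is correct under the CFC, including MDR, can be made to reverse its conclusion indefinitely by downstream variables. Next we show that a score unaffected by downstream variables must act as a sum over strongly connected components. Finally we classify invariant scores. For DAGs a continuum of parameter counts survives. For DCGs, under one mild condition that SMR, MDR and the multinomial counts all meet, only the total edge count of [12] survives. Thus that count is forced by requirements that never mention edges, and its failure under the CFC cannot be repaired by any invariant score.

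Section 2 reviews background and earlier work. Section 3 defines invariance and proves the reversal theorem. Section 4 proves the decomposition. Section 5 gives the classification and compares the resulting assumptions. Two proofs are deferred to the appendix.

## 2 Prior work on identifiability assumptions

### 2.1 Graphs and linear models

A DCG is any directed graph without self-loops, so DAGs and two-cycles are allowed. The *family* of a vertex $v$ is $\{v\}\cup\mathrm{pa}(v)$. The set $\mathrm{an}(A)$ consists of $A$ and its ancestors, and $A$ is *ancestral* if $\mathrm{an}(A)=A$. The *moral graph* of an ancestral set $A$ joins two vertices when both lie in the family of some $v\in A$.

The *skeleton* $\mathrm{sk}(G)$ is the set of pairs $\{j,k\}$ that are joined in the moral graph of $\mathrm{an}(\{j,k\})$. These are the real and virtual edges of [12, 14]. We call such pairs *adjacent*.

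Let $D(G)$ be the set of triples $(j,k\mid S)$ such that $S$ d-separates $j$ from $k$. Let $\mathcal M(G)$ be the class of graphs with the same d-separations as $G$. All distributions in this paper are nondegenerate centered Gaussians, and $CI(\mathbb P)$ is the set of triples with $X_j$ independent of $X_k$ given $X_S$. A graph $G$ is *Markov for* $\mathbb P$ if $D(G)\subseteq CI(\mathbb P)$. The CFC says that equality holds.

A *linear model* on $G$ is $X=B^TX+\epsilon$, where $B$ vanishes off the edges of $G$, $I-B$ is invertible, and the errors are independent Gaussians with positive variances. Edge weights may be zero. In every family of distributions below, partial covariances are rational functions of the parameters. An independence that fails at one parameter value therefore fails *generically*, that is, outside a null set.

We use three published results.

**Theorem 2.1.**

(a) [16] $(j,k\mid S)\in D(G)$ if and only if $S$ separates $j$ from $k$ in the moral graph of $\mathrm{an}(\{j,k\}\cup S)$.

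(b) [6, 16] $G$ is Markov for every linear model on $G$, and a generic linear model on $G$ satisfies the CFC.

(c) [2, Theorem 4] If $G$ and $H$ are DAGs with $D(H)\subseteq D(G)$, then $G$ can be transformed into $H$ by adding edges and reversing covered edges. An edge $u\to v$ is covered if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$.

Call $(u,v\mid A\setminus\{u,v\})$ a *basic statement* of $G$ if $A$ is ancestral and $u,v\in A$ are not joined in its moral graph.

**Lemma 2.2.**

(a) Two vertices are adjacent if and only if no set d-separates them. In that case one is an ancestor of the other.

(b) If $(j,k\mid S)\in D(G)$ and $z\notin S$ is adjacent to both $j$ and $k$, then $z\notin\mathrm{an}(\{j,k\}\cup S)$.

(c) $G$ is Markov for $\mathbb P$ if and only if its basic statements lie in $CI(\mathbb P)$. If they lie in $D(H)$, then $D(G)\subseteq D(H)$.

*Proof.* Moral graphs grow with the ancestral set, so adjacent vertices are joined in every ancestral set containing both. Nonadjacent vertices are separated by their remaining ancestors. Adjacent vertices share the family of an ancestor of one of them, so the other is an ancestor of that one. With Theorem 2.1(a), this gives (a) and (b).

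The first claim of (c) is the equivalence of the pairwise and global Markov properties for positive densities [9], applied to each ancestral set. The second follows by taking $\mathbb P$ faithful to $H$. ∎

### 2.2 SMR, MDR and related assumptions

A model $(G^*,\mathbb P)$ satisfies the *identifiable SMR* assumption if the Markov graphs minimizing $|\mathrm{sk}(G)|$ form the class $\mathcal M(G^*)$. It satisfies the *MDR* assumption if the same holds for the maximizers of $|D(G)|$. For DCGs, the CFC implies MDR but not identifiable SMR [12, Theorems 3.5 and 4.2].

The closest later work compares given lists of assumptions. Lam [8] orders about a dozen of them for DAGs and shows that sparsity and multinomial parameter minimality are logically independent. Teh, Sadeghi and Soo [18] show that, for DAGs and ancestral graphs, SMR is the weakest of the conditions that arise from several existing notions of minimality. Lin and Zhang [10] derive from convergence requirements which DAG models an optimal learner must recover. Semnani and Robeva [15] give a score-based method for DCGs under faithfulness. Decomposability is commonly taken as a hypothesis on a score [2, 17], whereas here it is a conclusion.

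Our approach follows the axiomatic study of voting rules by Arrow [1] and Young [19].

## 3 Invariant scores

In this section we define the class of assumptions to be studied. The graphs range either over all DAGs or over all DCGs. In the first case, all graphs and modules below are acyclic.

**Definition 3.1 (Score).** A *score* $c$ maps graphs to a totally ordered set, gives isomorphic graphs the same value, and satisfies $c(G)\le c(H)$ whenever $G$ and $H$ have the same vertices and $D(H)\subseteq D(G)$. It *selects* the set $R_c(\mathbb P)$ of its minimizers among the graphs Markov for $\mathbb P$. Its identifiability assumption is $R_c(\mathbb P)=\mathcal M(G^*)$.

The monotonicity condition says only that a faithful graph is among those selected. We use four further terms.

- A score is *strict* if $D(H)\subsetneq D(G)$ implies $c(G)<c(H)$. By Theorem 2.1(b), this holds exactly when its assumption is implied by the CFC.
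- Two scores are *equivalent* if they select the same graphs for every $\mathbb P$.
- A score is *trivial* if it always selects all Markov graphs.
- A score is *neutral* if a graph whose only d-separation is $(1,2\mid\{3\})$ never scores worse than a graph on the same vertices whose only d-separation is $(1,2\mid\emptyset)$.

SMR and MDR give the last two graphs equal scores, and multinomial parameter counts prefer the first. All of them are therefore neutral.

A *module* $M$ over a vertex set $V$ is a set $W$ of new vertices, each with a set of parents in $V\cup W$. Attaching it to a graph $G$ on $V$ gives the graph $G\oplus M$, in which $V$ is ancestral. A module is *complete* if its vertices are ordered and the parents of each are $V$ together with all earlier new vertices. We write $E$ for an edgeless graph.

A *linear extension* of $\mathbb P$ along $M$ generates $X_W$ by uniquely solvable linear equations on these parent sets, with fresh independent Gaussian errors. Every Gaussian extension of $\mathbb P$ is a linear extension along a complete module.

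Finally, $w*G$ is the graph obtained from $G$ by adding a source $w$ as a parent of every vertex.

**Definition 3.2 (Invariance).** A score is *invariant* if it has both of the following properties.

(a) *Stability under effects.* Let $\mathbb Q$ be a linear extension of $\mathbb P$ along $M$. If $R_c(\mathbb Q)$ contains some graph of the form $H\oplus M$, then
$$\{G:\ G\oplus M\in R_c(\mathbb Q)\}=R_c(\mathbb P).$$

(b) *Stability under a common cause.* Let $\mathbb P$ be the conditional distribution of $\mathbb Q$ given $X_w=0$. If $R_c(\mathbb Q)$ contains some graph of the form $w*H$, then
$$\{G:\ w*G\in R_c(\mathbb Q)\}=R_c(\mathbb P).$$

Both conditions apply only when the score itself accepts the proposed role of the extra variables. They then require it to say about the other variables what it would have said anyway.

**Lemma 3.3.** Let $G,H$ be graphs on $V$ and let $M$ be a module over $V$.

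(a) If $\mathbb Q$ is a linear extension of $\mathbb P$ along $M$, then $G\oplus M$ is Markov for $\mathbb Q$ if and only if $G$ is Markov for $\mathbb P$.

(b) $D(G)$ is the part of $D(G\oplus M)$ that involves only $V$, and the two are equal if $M$ is complete. If $D(H)\subseteq D(G)$, then $D(H\oplus M)\subseteq D(G\oplus M)$.

(c) $|\mathrm{sk}(G\oplus M)|=|\mathrm{sk}(G)|+|\mathrm{sk}(E\oplus M)|$.

(d) $D(w*G)=\{(j,k\mid S\cup\{w\}):(j,k\mid S)\in D(G)\}$.

*Proof.* The first sentence of (b) holds because $V$ is ancestral, and because an ancestral set that meets a complete module has a complete moral graph. This also gives the forward implication in (a).

For the converse, let $A$ be ancestral in $G\oplus M$. The equations for $A\cap W$ involve only $A$. Their matrix is a diagonal block of an invertible block triangular matrix, so it is invertible. The density of $X_A$ is therefore proportional to the density of $X_{A\cap V}$ times one factor on the family of each vertex of $A\cap W$. Its precision matrix vanishes off the moral graph, and Lemma 2.2(c) applies.

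The rest of (b) follows by applying (a) to a faithful linear model on $G\oplus M$.

For (c), adjacency within $V$ is the same as in $G$. A pair that meets $W$ is adjacent exactly when it lies in the family of one of its ancestors in $W$, and this does not depend on $G$.

For (d), the nonempty ancestral sets of $w*G$ are those of $G$ with $w$ added, and $w$ is joined to every vertex in their moral graphs. ∎

A score is observed only through its choices, and two given graphs need not compete for any distribution. The next lemma shows that any two graphs can be made to compete after padding, with no better third candidate. It is proved in Appendix A.1.

**Lemma 3.4.** Let $G$ and $H$ be graphs on disjoint nonempty sets $V_1$ and $V_2$. Let $\hat G$ be $G$ with a complete module on $V_2$ attached, and let $\hat H$ be $H$ with a complete module on $V_1$ attached. Let $M$ be a module over $V_1\cup V_2$, possibly empty.

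Take the covariance of $X_{V_1}$ from a linear model on $G$, and that of $X_{V_2}$ from a linear model on $H$. Leave the cross-covariances free, subject to positive definiteness, and extend linearly along $M$. For generic parameters, the resulting distribution $\mathbb Q$ satisfies:

(a) $CI(\mathbb Q)=D(\hat G\oplus M)\cup D(\hat H\oplus M)$.

(b) Every DCG $Z$ that is Markov for $\mathbb Q$ has $D(Z)\subseteq D(\hat G\oplus M)$ or $D(Z)\subseteq D(\hat H\oplus M)$.

Hence every score selects at least one of the two graphs, and it selects $\hat G\oplus M$ if and only if $c(\hat G\oplus M)\le c(\hat H\oplus M)$.

### 3.1 Comparison of invariance and the CFC for DCG models

**Theorem 3.5.** There are distributions $\mathbb P_1,\mathbb P_2,\dots$, where $\mathbb P_m$ has $8m$ variables and $\mathbb P_{m+1}$ is a linear extension of $\mathbb P_m$, such that every strict DCG score $c$ behaves as follows.

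(a) Each $R_c(\mathbb P_m)$ is a single MEC.

(b) For odd $m$, vertices $1,2$ are ancestors of $3,4$ in every selected graph, and neither of $3,4$ is an ancestor of $1$ or $2$. For even $m$ the roles are reversed.

In particular, no DCG score whose assumption is implied by the CFC is stable under effects.

*Proof.* Apply Lemma 3.4 to the edgeless graphs on $\{1,2\}$ and $\{3,4\}$. In $\hat G$, the sources $1,2$ are parents of $3,4$, and $3\to4$. The graph $\hat H$ is its image under the exchange $1\leftrightarrow3$, $2\leftrightarrow4$.

A *plain loop* on $(j,k)$ is the module $j\to x\rightleftarrows y\leftarrow k$. A *braced loop* has the additional edge $k\to x$. Bracing a loop changes no ancestral set. Its only effect on moral graphs is to join $j$ and $k$ in the ancestral sets that contain $x$.

Let $M$ consist of $r$ loops on $(1,2)$, of which $a$ are plain, and $r$ loops on $(3,4)$, of which $b$ are plain. Consider $\hat G\oplus M$.

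- Bracing a loop on $(3,4)$ changes no d-separation, since $3$ and $4$ are already joined.
- Bracing a loop on $(1,2)$ creates no d-separation and destroys $(1,2\mid\{x,y\})$.

Therefore $c(\hat G\oplus M)=g_r(a)$ for a strictly decreasing function $g_r$. By symmetry, $c(\hat H\oplus M)=g_r(b)$. By Lemma 3.4 and strictness, the score selects exactly $\mathcal M(\hat G\oplus M)$ if $a>b$, and exactly $\mathcal M(\hat H\oplus M)$ if $b>a$.

Let $M_1$ have a plain loop on $(1,2)$ and a braced loop on $(3,4)$. To obtain $M_{m+1}$ from $M_m$, add two plain loops on the pair that has fewer plain loops, and two braced loops on the other pair. Then $a-b=(-1)^{m+1}$ for $M_m$, and there are $8m$ vertices in all. Draw the parameters successively from continuous distributions. Almost surely they are generic at every stage. This defines the $\mathbb P_m$ and proves (a).

Every graph in $\mathcal M(\hat G\oplus M_m)$ entails $(1,2\mid\emptyset)$ and has each of $1,2$ adjacent to each of $3,4$. By Lemma 2.2(b), neither $3$ nor $4$ is an ancestor of $1$ or $2$. By Lemma 2.2(a), $1$ and $2$ are then ancestors of $3$ and $4$. The even case is symmetric, which proves (b).

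Finally, $\hat H\oplus M_2$ is selected for $\mathbb P_2$ while $\hat H\oplus M_1$ is not selected for $\mathbb P_1$. This violates Definition 3.2(a). ∎

The added variables in Theorem 3.5 have the same conditional distribution under both explanations. The conclusion about $X_1,\dots,X_4$ is decided entirely by which of their effects have been measured.

The plain loop is the standard example of [14, 16], and the effect of bracing resembles [12, Lemma 3.4(b)]. Kelly and Mayo-Wilson [5] showed that causal conclusions can flip repeatedly as the sample grows. Here the distribution is known exactly, and it is the set of variables that grows.

## 4 Decomposition of stable scores

In this section we show that stability under effects, which is a purely ordinal condition, forces a score to act additively.

**Definition 4.1.** A score $\varphi$ with values in a totally ordered abelian group is *decomposable* if it vanishes on edgeless graphs and
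$$\varphi(G\oplus M)=\varphi(G)+\varphi(E\oplus M)$$
for all $G$ and $M$, where $E$ is edgeless on the vertices of $G$.

Isolated vertices do not affect a decomposable score. Attaching strongly connected components in topological order gives $\varphi(G)=\sum_C\varphi(G_C)$, where $G_C$ keeps only the edges that point to vertices of the component $C$. For a DAG this reads
$$\varphi(G)=\sum_v f(|\mathrm{pa}(v)|),\tag{1}$$
where $f(k)$ is the score of $k$ sources with one common child, and $f(0)=0$.

**Theorem 4.2.** For both DAGs and DCGs, a score $c$ is stable under effects if and only if it is equivalent to a decomposable score $\varphi$. One can choose $\varphi$ so that, for graphs $G,H$ on $V$ and a complete module $K$ with $|V|$ vertices,
$$\varphi(G)\le\varphi(H)\iff c(G\oplus K)\le c(H\oplus K).\tag{2}$$

*Proof.* By Lemma 3.3(a), the Markov graphs of the form $G\oplus M$ are those with $G$ Markov for $\mathbb P$. A decomposable score shifts their values by a constant, so it is stable under effects.

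Conversely, let $c$ be stable under effects. Write $G\preceq H$ for the right side of (2). This is a total preorder in which isomorphic graphs are tied.

*Step 1: for every module $N$ over the vertices of $G\oplus K$,*
$$G\preceq H\iff c(G\oplus K\oplus N)\le c(H\oplus K\oplus N).\tag{3}$$

Let $\sigma$ exchange $V$ with the vertex set of $K$, and put $\hat G=G\oplus K$ and $\hat H=\sigma(H\oplus K)$. These graphs have the form required by Lemma 3.4. Choose parameters that are generic both for $N$ and for the empty module. By that lemma and stability, $c(\hat G\oplus N)$ compares with $c(\hat H\oplus N)$ exactly as $c(\hat G)$ compares with $c(\hat H)=c(H\oplus K)$.

The special case $G=H$ gives $c(H\oplus K\oplus N)=c(\hat H\oplus N)$. Substituting this into the general case proves (3).

*Step 2: $G\preceq H$ if and only if $G\oplus M\preceq H\oplus M$.*

Let $K'$ be the complete module that (2) uses for $G\oplus M$. No vertex of $K$ is a parent in $M$ or $K'$, and the converse also holds. Hence
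$$G\oplus K\oplus(M\oplus K')=(G\oplus M)\oplus K'\oplus K,$$
and likewise for $H$. Applying (3) to each side gives the claim.

*Step 3: construction of $\varphi$.*

Compare graphs of different sizes by adding isolated vertices until the sizes agree. By Step 2, the outcome does not depend on the common size. Disjoint union with a graph $F$ is the attachment of a module, so
$$G\sqcup F\preceq H\sqcup F\iff G\preceq H.$$
The classes of tied graphs thus form a totally ordered, cancellative, commutative monoid under $\sqcup$, and the edgeless graphs represent zero. Embed this monoid in its totally ordered group of differences, and let $\varphi(G)$ be the image of $G$. By Lemma 3.3(b), $\varphi$ is a score.

Let $G'$ and $E'$ be copies of $G$ and $E$ on a disjoint vertex set. The graphs $G\sqcup E'$ and $E\sqcup G'$ are isomorphic, so they are tied. By Step 2, so are $(G\oplus M)\sqcup E'$ and $(E\oplus M)\sqcup G'$. This is the identity in Definition 4.1.

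*Step 4: $c$ and $\varphi$ are equivalent.*

Given $\mathbb P$ on $V$, let $\mathbb Q$ be a generic Gaussian extension to the vertices of $K$. We claim that no statement $(u,v\mid S)$ of $CI(\mathbb Q)$ involves $K$.

- If $u$ or $v$ is in $K$, the partial covariance is the free entry $\Sigma_{uv}$ minus a function of the other entries.
- If $u,v\in V$ and some $z\in S$ is in $K$, give the new variables unit variance and zero covariances, except for $\Sigma_{uz}=\Sigma_{vz}=s$. The partial covariance is then a constant minus $s^2$.

In neither case does it vanish identically, which proves the claim.

Let $Z\in R_c(\mathbb Q)$. Every vertex of $K$ is adjacent in $Z$ to all other vertices. Let $A$ be the union of the sets $\mathrm{an}_Z(\{u,v\}\cup S)$ over $(u,v\mid S)\in D(Z)$. Then $A$ is ancestral, and $A\subseteq V$ by Lemma 2.2(b).

Attach a complete module on $V\setminus A$ to the subgraph that $Z$ induces on $A$, and call the result $H$. By Lemma 3.3(b), $D(H\oplus K)=D(Z)$, so $H\oplus K$ is selected. Stability now gives $R_c(\mathbb P)=\{G:G\oplus K\in R_c(\mathbb Q)\}$. By Lemma 3.3(a) and (2), this set is $R_\varphi(\mathbb P)$. ∎

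## 5 Classification of invariant scores

We now add stability under a common cause. Throughout this section, $\varphi$ is the score from Theorem 4.2, $f$ is defined by (1), and $\delta_k=f(k)-f(k-1)$ is the cost of a $k$th parent. Deleting an edge preserves d-separations, so $\delta_k\ge0$.

**Lemma 5.1.** Let $c$ be an invariant score on DAGs or on DCGs.

(a) For graphs on the same vertices, $\varphi(G)\le\varphi(H)$ if and only if $\varphi(w*G)\le\varphi(w*H)$.

(b) For integers $m,n\ge0$, the sign of $m\delta_{k+1}-n\delta_k$ does not depend on $k\ge1$.

*Proof.* (a) Place $G$ and $H$ on disjoint sets $V_1,V_2$, and take $\mathbb P$ from Lemma 3.4 with the empty module. Let $Y\sim\mathbb P$ and $X_w\sim\mathcal N(0,1)$ be independent. Let $\mathbb Q$ be the distribution of $(Y+\alpha X_w,\,X_w)$ for a generic vector $\alpha$. Its conditional distribution given $X_w=0$ is $\mathbb P$.

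Write $e_j$ for a unit vector. The choice $\alpha=e_j$ violates any statement $(j,w\mid S)$. For $w\notin S$, the choice $\alpha=s(e_j+e_k)$ adds $s^2$ to the partial covariance of $(j,k\mid S)$. Hence every statement of $CI(\mathbb Q)$ conditions on $w$, and
$$CI(\mathbb Q)=D(w*\hat G)\cup D(w*\hat H).$$
The first set involves only $V_1\cup\{w\}$, and the second only $V_2\cup\{w\}$.

Let $Z$ be Markov for $\mathbb Q$. Every vertex of $V_1$ is adjacent in $Z$ to every vertex of $V_2$. Suppose $D(Z)$ contained statements from both sets. By Lemma 2.2(b), some $j\in V_1$ would have no ancestor in $V_2$, and some $j'\in V_2$ would have no ancestor in $V_1$. This contradicts Lemma 2.2(a) for the pair $\{j,j'\}$.

So $D(Z)$ lies in one of the two sets, and $w*\hat G$ or $w*\hat H$ is selected. By stability, $\varphi(w*\hat G)\le\varphi(w*\hat H)$ if and only if $\varphi(\hat G)\le\varphi(\hat H)$. Cancelling the complete modules proves (a).

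(b) Take $k+1$ sources and $m+n$ further vertices whose parents are among those sources. In $G$, give $m$ of the further vertices $k+1$ parents and give the other $n$ of them $k-1$ parents. In $H$, give each of them $k$ parents. By (1),
$$\varphi(G)-\varphi(H)=m\delta_{k+1}-n\delta_k,\qquad \varphi(w*G)-\varphi(w*H)=m\delta_{k+2}-n\delta_{k+1}.$$
Now apply (a). ∎

### 5.1 Invariant scores for DAG models

Let $n_k(G)$ be the number of vertices with at least $k$ parents. For $0<t<\infty$, define
$$N_t(G)=\sum_{k\ge1}t^{k-1}n_k(G).$$
Then $N_1$ is the number of edges. For an integer $r\ge2$, the multinomial model on $p$ variables with $r$ levels each has $(r-1)p+(r-1)^2N_r(G)$ parameters.

The limiting scores $N_0$ and $N_\infty$ compare the sequences $(n_k)$ lexicographically, starting from the smallest and the largest $k$ respectively.

**Theorem 5.2.** For DAG models:

(a) Each $N_t$ with $0<t<\infty$ is a strict invariant score. For any two of them, there is a distribution on which they select two different single MECs.

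(b) For every nontrivial invariant score $c$, there is a $t\in[0,\infty]$ such that $R_c(\mathbb P)\subseteq R_{N_t}(\mathbb P)$ for all $\mathbb P$.

(c) If, in addition, $c$ ties the two graphs in the definition of neutrality, then $c$ is equivalent to the edge count.

*Proof.* (a) Reversing a covered edge exchanges two in-degrees, and adding an edge increases $N_t$. By Theorem 2.1(c), $N_t$ is a strict score. It is decomposable. It is stable under a common cause by Lemma 3.3(d) and the identity $N_t(w*G)=|V|+tN_t(G)$.

Given $s<t$, choose $n/m$ strictly between them. The graphs in the proof of Lemma 5.1(b), with $k=1$, satisfy $N_t(G)-N_t(H)=mt-n$. So $N_s$ and $N_t$ rank them in opposite ways, and Lemma 3.4 supplies the distribution.

(b) By Lemma 5.1(b) with $m=0$, either all $\delta_k$ vanish or all are positive. In the first case $c$ is trivial. In the second case, the number
$$t=\inf\{n/m:\ m,n\ge1,\ m\delta_{k+1}\le n\delta_k\}\in[0,\infty]$$
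does not depend on $k$. Note that $\varphi(G)=\sum_k n_k(G)\delta_k$.

If $t=0$, each $\delta_k$ exceeds every multiple of $\delta_{k+1}$, so $\varphi$ orders graphs as $N_0$ does. The case $t=\infty$ is symmetric.

If $0<t<\infty$, consider the subgroup of elements bounded in absolute value by a multiple of $\delta_1$. It contains every $\delta_k$. On this subgroup, the map
$$\rho(x)=\inf\{n/m:\ m\ge1,\ n\in\mathbb Z,\ mx\le n\delta_1\}$$
is additive and nondecreasing. We have $m\delta_{k+1}\le n\delta_k$ for $n/m>t$, and the reverse inequality for $n/m<t$. Hence $\rho(\delta_{k+1})=t\rho(\delta_k)$, and so $\rho(\varphi(G))=N_t(G)$. Every minimizer of $\varphi$ therefore minimizes $N_t$.

(c) Apply (2) to $1\leftarrow3\to2$ and $1\to3\leftarrow2$. Their scores under $\varphi$ are $2\delta_1$ and $\delta_1+\delta_2$. A tie gives $\delta_2=\delta_1$, and by Lemma 5.1(b) all $\delta_k$ are then equal. ∎

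Theorem 5.2 shows that parameter counting needs no parametric model as its justification. It follows from invariance, and the number of levels appears as a free constant. Part (a) also shows that, for DAGs, no single identifiability assumption is weaker than all the invariant ones.

### 5.2 Invariant scores for DCG models

For DAGs, every $N_t$ with $1\le t<\infty$ is invariant and neutral. Our main result is that feedback removes this freedom, including the freedom to break ties.

**Theorem 5.3.** For DCG models:

(a) The total edge count $|\mathrm{sk}(G)|$ is an invariant and neutral score.

(b) Every nontrivial invariant and neutral score is equivalent to it. Its identifiability assumption is therefore the identifiable SMR assumption.

*Proof.* (a) The edge count is a neutral score by Lemma 2.2(a), and it is decomposable by Lemma 3.3(c). By Lemma 3.3(d), $|\mathrm{sk}(w*G)|=|\mathrm{sk}(G)|+|V|$, so it is stable under a common cause.

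(b) Put $\delta=\delta_1$. As in the proof of Theorem 5.2(c), neutrality gives $\delta_2\ge\delta_1$. Lemma 5.1(b) then gives
$$\delta=\delta_1\le\delta_2\le\delta_3\le\cdots.\tag{4}$$
We show that $\varphi(G)=|\mathrm{sk}(G)|\,\delta$ for every DCG $G$. Say that a DCG *represents* an undirected graph $U$ if its d-separations are exactly the separations in $U$.

Fix a set $V$ of $n\ge2$ vertices. Let $W$ contain one new vertex $w_T$ for each $T\subseteq V$ of size one or two, and put $m=|W|$. For an undirected graph $U$ on $V$, let $U^+$ be obtained by joining each vertex of $W$ to all other vertices. Define a DCG $G_U$ on $V\cup W$ as follows.

- Every vertex has all other vertices of $W$ as parents.
- The vertex $w_T$ also has the members of $T$ as parents when $T$ is a single vertex or an edge of $U$.

This graph is strongly connected and its moral graph is $U^+$, so it represents $U^+$. Put $\Phi(U)=\varphi(G_U)$.

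*Step 1: if $jk$ is not an edge of $U$, then*
$$\Phi(U+jk)\le\Phi(U)+\delta.\tag{5}$$

Obtain $G'$ from $G_U$ by deleting all edges into $j$ and $k$. Obtain $G''$ from $G'$ by adding $j\to k$. In both graphs, an ancestral set is either a subset of $\{j,k\}$ or the whole vertex set.

The moral graph of the whole of $G'$ is still $U^+$, because the families of $w_{\{j\}}$ and $w_{\{k\}}$ join $j$ and $k$ to $W$. Hence $D(G_U)\subseteq D(G')$, and so $\varphi(G')\le\Phi(U)$.

The moral graph of the whole of $G''$ is $(U+jk)^+$, and its smaller ancestral sets have complete moral graphs. So $G''$ represents $(U+jk)^+$, and $\varphi(G'')=\Phi(U+jk)$.

The graphs $G'$ and $G''$ have the same module over $\{j,k\}$. Decomposability gives $\varphi(G'')=\varphi(G')+\delta$, which proves (5).

*Step 2: equality holds in (5), and $f(k)=k\delta$.*

Let $W*G$ denote the result of applying $*$ once for each vertex of $W$. By Lemma 3.3(d), if $G$ represents $U$, then $W*G$ represents $U^+$. In that case
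$$\Phi(U)=\varphi(W*G).\tag{6}$$
The edgeless graph $U_0$ and the complete graph $U_1$ are represented by an edgeless DAG and a complete DAG. By (1), (4) and (6),
$$\Phi(U_1)-\Phi(U_0)=\sum_{i=0}^{n-1}\bigl(f(m+i)-f(m)\bigr)\ \ge\ \sum_{i=0}^{n-1}i\delta=\binom n2\delta.\tag{7}$$

Every $U$ lies on a chain of $\binom n2$ edge additions leading from $U_0$ to $U_1$. By (5) each addition costs at most $\delta$, and by (7) each must then cost exactly $\delta$. Writing $|U|$ for the number of edges, we get
$$\Phi(U)=\Phi(U_0)+|U|\,\delta.\tag{8}$$

Equality also holds in every term of (7), so $\delta_{m+1}=\delta$. By (4), $\delta_2=\delta_1$. By Lemma 5.1(b), all $\delta_k$ equal $\delta$.

*Step 3: if $G$ represents $U$, then $\varphi(G)=|\mathrm{sk}(G)|\,\delta$.*

Let $H$ be any DAG on $V$ with $|U|$ edges. By (6), (8) and the linearity of $f$,
$$\varphi(W*G)=\Phi(U_0)+|U|\,\delta=\varphi(W*H).$$
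Applying Lemma 5.1(a) $m$ times gives $\varphi(G)=\varphi(H)=|U|\,\delta$. By Lemma 2.2(a), $|U|=|\mathrm{sk}(G)|$. The claim is trivial for a single vertex.

*Step 4: general graphs.*

Let $C$ be a strongly connected component of a DCG, and let $B$ be the set of its parents outside $C$. Regard $C$ as a module $M$ over $B$, and let $F$ be a complete DAG on $B$.

An ancestral set of $F\oplus M$ either lies in $B$, where all pairs are joined, or equals $B\cup C$. So $F\oplus M$ represents its own moral graph. By Steps 2 and 3, the functions $\varphi$ and $|\mathrm{sk}(\cdot)|\,\delta$ agree on $F$ and on $F\oplus M$. Both are decomposable, so they agree on $E\oplus M$. Summing over components shows that they agree on every DCG.

Finally, $\delta>0$ because $c$ is nontrivial. ∎

Inequality (5) is where feedback enters. A downstream loop can keep two independent causes conditionally independent, which a common acyclic descendant cannot do. As a result, an edge among many common neighbors can cost no more than an isolated edge. In particular, no multinomial parameter count extends to an invariant score on DCGs. Theorem 5.3 also shows that a virtual edge must cost exactly as much as a real one, as it does in [12].

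### 5.3 Comparison of the resulting assumptions

The five-node simulations in [12] suggest that identifiable SMR is weaker than the CFC on average. For large graphs with exact independence information, its failure is instead typical. The next result is proved in Appendix A.2.

**Proposition 5.4.** Fix $\lambda>1$, and let $G^*$ contain each of the $p(p-1)$ possible directed edges independently with probability $\lambda/p$. With probability tending to one as $p\to\infty$, the model $(G^*,\mathbb P)$ violates identifiable SMR for every $\mathbb P$.

So the only nontrivial invariant and neutral assumption fails on almost all such graphs. By Theorem 3.5, every score that is correct under the CFC is open to reversal. Both defects can be avoided by giving up a total ranking of graphs. Let $R^\circ(\mathbb P)$ consist of those sparsest Markov graphs whose sets of d-separations are maximal, under inclusion, among the sparsest Markov graphs.

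**Proposition 5.5.**

(a) If $(G^*,\mathbb P)$ satisfies the CFC or identifiable SMR, then $R^\circ(\mathbb P)=\mathcal M(G^*)$.

(b) If $\mathbb Q$ is a linear extension of $\mathbb P$ along $M$ and $G\oplus M\in R^\circ(\mathbb Q)$, then $G\in R^\circ(\mathbb P)$.

*Proof.* Under the CFC, every Markov graph $H$ has $D(H)\subseteq D(G^*)$. So $G^*$ is sparsest, and its class is the only maximal one. Under identifiable SMR the claim is immediate.

For (b), suppose that a Markov graph $H$ were sparser than $G$, or equally sparse with $D(H)\supsetneq D(G)$. By Lemma 3.3, the same would hold for $H\oplus M$ and $G\oplus M$, a contradiction. ∎

The table summarizes the results for nontrivial scores, up to equivalence.

| Requirement on the score | DAG models | DCG models |
|---|---|---|
| Stable under effects | A sum over in-degrees | A sum over strongly connected components |
| Invariant and neutral | Some $N_t$ with $t\ge1$, up to tie-breaking | Exactly the total edge count |
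| Invariant, with an assumption implied by the CFC | Includes every $N_t$ with $0<t<\infty$ | Impossible |

We have not classified invariant DCG scores that favor marginal independence, although Theorems 3.5 and 4.2 apply to them. All results concern population independences, and we make no claim about finite samples.

## Appendix

### A.1 Proof of Lemma 3.4

Put $V=V_1\cup V_2$, and let $W$ be the vertex set of $M$. The distribution on $V$ is a linear extension of either block along a complete module. By Lemma 3.3(a), both $\hat G\oplus M$ and $\hat H\oplus M$ are Markov for $\mathbb Q$.

For $A\subseteq V\cup W$, let $A'=\mathrm{an}_{E\oplus M}(A)$ and $T(A)=A'\cap V$. Call $A$ *mixed* if $T(A)$ meets both $V_1$ and $V_2$.

**Claim.** Let the parameters be generic, let $(u,v\mid S)\in CI(\mathbb Q)$, and put $A=\{u,v\}\cup S$. If $T(A)\subseteq V_1$ or $A$ is mixed, then $(u,v\mid S)\in D(\hat G\oplus M)$.

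To prove the claim, suppose that $(u,v\mid S)\notin D(\hat G\oplus M)$. It suffices to find one parameter value at which the independence fails.

If $T(A)\subseteq V_1$, the ancestors of $A$ in $\hat G\oplus M$ lie in $V_1\cup W$. Their joint distribution is a linear model, with free parameters, on the subgraph they induce. Theorem 2.1(b) gives the required value.

Now let $A$ be mixed. By Theorem 2.1(a), some path from $u$ to $v$ avoids $S$ in the moral graph of $\mathrm{an}_{\hat G\oplus M}(A)$. Any edge of this path that meets $W$ lies in the family of a vertex of $A'\cap W$. Hence the first and last vertices $b,b'$ of the path that lie in $V$, if there are any, belong to $T(A)$. Define a graph $\Gamma$ on $V$ as follows.

- If the path has at most one vertex in $V$, let $\Gamma$ be edgeless.
- If $b$ and $b'$ lie in different blocks, let its only edge be $b\to b'$.
- If $b\ne b'$ lie in the same block, choose $z\in T(A)$ in the other block, and let its only edges be $b\to z\leftarrow b'$.

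In each case, $\mathrm{an}_{\Gamma\oplus M}(A)=A'$. The moral graph of $A'$ in $\Gamma\oplus M$ contains all edges of the path that meet $W$, and it joins $b$ to $b'$ when they are distinct. So $(u,v\mid S)\notin D(\Gamma\oplus M)$, and some linear model on $\Gamma\oplus M$ violates the independence.

In that model, $X_{V_1}$ and $X_{V_2}$ each have diagonal covariance. The model therefore belongs to our family, with all edge weights of $G$ and $H$ equal to zero. This proves the claim.

The claim also holds with the roles of $(V_1,\hat G)$ and $(V_2,\hat H)$ exchanged. Together the two versions prove (a).

For (b), let $Z$ be Markov for $\mathbb Q$. Suppose that $Z$ has ancestral sets $A_1,A_2$ with $\emptyset\ne T(A_i)\subseteq V_i$. Put $S=A_1\cap A_2$, so that $T(S)=\emptyset$. Choose $x_i\in A_i$ with $T(\{x_i\})\neq\emptyset$, and choose $b_i\in T(\{x_i\})$.

In $Z$, the family of every vertex of $A_1\cup A_2$ lies within $A_1$ or within $A_2$. Hence $(x_1,x_2\mid S)\in D(Z)\subseteq CI(\mathbb Q)$. The set $\{x_1,x_2\}\cup S$ is mixed, so by the claim this statement lies in $D(\hat G\oplus M)$. However, $\hat G\oplus M$ contains the walk
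$$x_1\leftarrow\cdots\leftarrow b_1\to b_2\to\cdots\to x_2,$$
whose two outer parts use only edges of $M$. Each vertex $y$ on this walk is an ancestor of $x_1$ or $x_2$ and has $T(\{y\})\ne\emptyset$, so it lies outside $S$. This contradicts Theorem 2.1(a).

By symmetry we may therefore assume that no ancestral set $A$ of $Z$ has $\emptyset\ne T(A)\subseteq V_2$. The claim then applies to every basic statement of $Z$, and Lemma 2.2(c) gives $D(Z)\subseteq D(\hat G\oplus M)$.

The last sentence of the lemma follows from the monotonicity of scores. ∎

### A.2 Proof of Proposition 5.4

Choose $\varepsilon>0$ with $\lambda(1-\varepsilon)>1$. Karp [4] proved that a random directed graph with fixed mean out-degree above one has, with probability tending to one, a strongly connected set of linear size. Condition on the subgraph induced by the first $\lceil(1-\varepsilon)p\rceil$ vertices, and suppose that it contains such a set $C$.

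Call an ordered pair $(a,x)$ of the remaining vertices *good* if $a\to x$ is the only edge at $a$, and $x$ has exactly two other edges, one from $C$ and one into $C$. Each pair is good with the same probability $q=\Theta(1/p)$, so the expected number of good pairs is $\mu=\Theta(p)$.

Distinct pairs that share a vertex cannot both be good. Two disjoint pairs are both good with probability $q^2(1-\lambda/p)^{-8}$, because the two events have in common only eight possible edges, which both require to be absent. The variance of the number of good pairs is thus at most $\mu+O(\mu^2/p)$. By Chebyshev's inequality, with probability tending to one there are two good pairs $(a,x)$ and $(b,y)$.

Let $H$ be $G^*$ with the edge $x\to a$ added. The new family $\{a,x\}$ lies within the family of $x$. Every ancestral set of $H$ is therefore ancestral in $G^*$ and has the same moral graph there, so $D(H)\subseteq D(G^*)$. The inclusion is strict, because $a$ and $b$ are sources in $G^*$, while $b$ is an ancestor of $a$ in $H$.

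It remains to compare skeletons. Since $x$ is the only child of $a$, no vertex other than $a$ gains an ancestor. So adjacency is unchanged for pairs that do not contain $a$. In either graph, $a$ shares a family only with $x$ and with the parent $z\in C$ of $x$. Both pairs are already adjacent in $G^*$, the second because $x$ is an ancestor of $z$.

Hence $\mathrm{sk}(H)=\mathrm{sk}(G^*)$. Whenever $G^*$ is Markov for $\mathbb P$, the graph $H\notin\mathcal M(G^*)$ is also Markov and is equally sparse. So identifiable SMR fails. ∎
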